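# The Price of Coherence in Expected Shortfall Regression for High-Dimensional Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Expected shortfall (ES) is preferred to the quantile as a risk measure because it is coherent, and in particular never penalizes diversification. We ask whether a fitted ES regression can keep this property and still exploit a sparse additive model. For every design, we determine up to constants the minimax risk of coherent estimators of the ES at a point, and we attain it by convex programming. With $p$ uniform covariates the risk is of order $n^{-2/(p+4)}$, even if only one covariate is active. Coherent estimation is therefore consistent if and only if $p=o(\log n)$. For linear models there is a sharp threshold at $n=(2.139\ldots)^p$. If only $k$ covariates are fixed and the others are averaged out, the optimal order for $p\ge n^2$ is $(\log p/n)^{2/(k+4)}$. We also prove a Korovkin theorem for ES: an estimator that is consistent in one-covariate models respects diversification asymptotically if and only if it is consistent under arbitrary interactions. No procedure with additive fitted values can do both.

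**Keywords:** expected shortfall; coherent risk estimator; additive models; minimax risk; Korovkin theorem; balancing weights.

## 1 Introduction

We observe responses $Y_1,\ldots,Y_n$ and covariate vectors $X_i=(X_{i1},\ldots,X_{ip})^T\in[0,1]^p$, where $n\ge2$ and $p$ may be much larger than $n$. Given the covariates, the responses are independent and $Y_i$ has a conditional law $P(\cdot\,|\,X_i)$. Fix $\tau\in(0,1)$. Let $Q(t)$ be the conditional $\tau$-th quantile at $X=t$, and let

$$S(t)=\max_q\big\{q-\tau^{-1}\mathrm E[(q-Y)_+\,|\,X=t]\big\}$$

be the conditional expected shortfall. For continuous laws it equals $\tau^{-1}\mathrm E[YI\{Y\le Q(t)\}\,|\,X=t]$; see [17]. If $Y$ is a gain, then $-S$ is a coherent risk measure in the sense of [2]. In particular,

$$S_{Y+Y'}(t)\ge S_Y(t)+S_{Y'}(t),\tag{1}$$

so merging two positions never raises the capital requirement. Quantiles lack this property.

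Two-step ES regression was introduced in [4]. It was made robust in [10], and extended to sparse linear models in [21] and to neural networks in [20]. A different approach is taken in [14]. Honda and Peng [11] studied the sparse additive model

$$Q(t)=\mu_1+\sum_{j=1}^pg_j(t_j),\qquad S(t)=\mu_2+\sum_{j=1}^ph_j(t_j)\tag{2}$$

with $s$ active covariates and twice differentiable components. Their group Lasso estimator has error $O_p(n^{-2/5}\sqrt{s\log p})$, which is almost free of the dimension.

Decisions are based on the fitted ES and not on the true one. We therefore ask whether the fitted values can satisfy (1), and at what cost in model (2). For the mean there is no conflict: with $p$ fixed, additive spline least squares is linear in the responses and has rate $n^{-2/5}$ [18]. For ES we obtain the following answers.

1. For every design, the best risk of a coherent estimator of $S(x)$ is equivalent to the value of an explicit convex program (Theorems 1-2). For uniform covariates it is of order $n^{-2/(p+4)}$, with constants free of $n$, $p$ and $s$ (Theorem 3). Neither additivity nor sparsity improves on the $p$-variate nonparametric rate.
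2. The exponent counts the covariates that the user fixes. Fixing $k$ of them and averaging over the rest gives $(\log p/n)^{2/(k+4)}$ when $p\ge n^2$ (Theorem 3). Coherent stress tests on a few factors thus remain feasible in high dimensions.
3. Linear models need exponentially many observations too, and we find the exact base (Theorem 4).
4. Requiring (1) only asymptotically, and only at most points, already forces an estimator to learn every interaction (Theorem 5).

The closest statistical work is [1], which introduced coherent risk estimators, represented them by sets of probability weights, and showed that common parametric estimators are not coherent. It does not treat covariates. We know of no earlier minimax bound for coherent ES regression.

Our lower bounds borrow the quadratic test functions of Korovkin [13], whose theorem says that positive linear operators which approximate quadratics approximate all continuous functions. A version for monotone sublinear operators is given in [9]. We do not assume monotonicity. Its role is played by the correlation between positions, which model (2) leaves free to depend on all covariates.

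Section 2 defines the estimators and Section 3 states the assumptions and theorems. Section 4 gives a worked example. The theorems are proved in Section 5, Section 6 concludes, and the Appendix contains the proofs of the lemmas.

We write $[p]=\{1,\ldots,p\}$ and $a_+=\max\{a,0\}$. The Euclidean and supremum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $|h|_*=\|h'\|_\infty+\|h''\|_\infty$ for $h\in C^2[0,1]$. The constant $C$ and those implicit in $\asymp$ depend only on $\tau$ and the constant $L$ of Section 3.

## 2 Estimation of expected shortfall

A *scenario* is a probability measure $\nu$ on $[0,1]^p$, and our target is $\nu S=\int S\,d\nu$. The point mass $\nu=\delta_x$ gives $S(x)$.

An estimator is a measurable function $T(\boldsymbol y)$ of the response vector $\boldsymbol y\in\mathbb R^n$. It may also depend on the design and on $\nu$. Following [1], up to sign, we call $T$ *coherent* if it is nondecreasing, translation equivariant, positively homogeneous and superadditive:

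$$T(\boldsymbol y+\boldsymbol y')\ge T(\boldsymbol y)+T(\boldsymbol y').$$

A coherent estimator is concave in $\boldsymbol y$. Concavity is all that our minimax lower bounds use.

**The weights.** For a probability vector $\ell\in\mathbb R^n$, define the imbalance

$$b(\ell)=\max_{j\in[p]}\ \sup_{|h|_*\le1}\Big|\sum_{i=1}^n\ell_ih(X_{ij})-\int h(t_j)\,\nu(dt)\Big|\le1 .$$

For $a\ge1$, minimize over probability vectors to obtain

$$\omega_a(\nu)=\min_\ell\{a\|\ell\|+b(\ell)\}.\tag{3}$$

Equal weights show that $\omega_a\le1+a/\sqrt n$. If the $j$-th marginal of $\nu$ is $\delta_{x_j}$, then by Taylor's formula and $|(\cdot-x_j)^2|_*\le4$, the $j$-th term of $b(\ell)$ lies between $m_j/4$ and $m_j$, where

$$m_j=\max\Big\{\Big|\sum_i\ell_i(X_{ij}-x_j)\Big|,\ \sum_i\ell_i(X_{ij}-x_j)^2\Big\}.\tag{4}$$

For $\nu=\delta_x$, a second-order cone program therefore solves (3) up to a factor 4. Criteria of this kind come from minimax linear estimation [6] and covariate balancing [3].

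**The coherent estimator.** For $\lambda\in[0,\infty]$, let $\mathbb W$ be the set of $w\in[0,1]^n$ such that

$$\sum_i\ell_iw_i=\tau\quad\text{and}\quad\Big|\sum_i\ell_i(w_i-\tau)I\{X_{ij}>u\}\Big|\le\lambda\quad\text{for all }j\in[p],\ u\in\mathbb R .$$

This set contains $w\equiv\tau$. We define

$$T_{\ell,\lambda}(\boldsymbol y)=\frac1\tau\min_{w\in\mathbb W}\sum_i\ell_iw_iy_i.\tag{5}$$

It is a minimum of weighted averages over a set that does not depend on $\boldsymbol y$, so it is coherent.

With $\lambda=\infty$, (5) is a weighted empirical ES, in the spirit of [12]. With $\lambda<\infty$, it is a relaxed form of the quantile balancing program of [7]. Its linear programming dual is an additive quantile regression with a total variation penalty. The analysis uses the same pseudo-response as the two-step method,

$$Z_i(q)=\tau q-(q-Y_i)_+ .$$

## 3 Theoretical results

Fix a constant $L$. The first assumption requires no lower bound on the density.

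**Assumption A1** The conditional law of $Y$ has a density bounded by $L$.

The next one corresponds to Assumption A2 in [11].

**Assumption A2** Model (2) holds with $g_j,h_j\in C^2[0,1]$, and $(g_j,h_j)\neq(0,0)$ for at most $s$ indices. Moreover, $\sum_j\|g_j'\|_\infty\le L$ and $\sum_j|h_j|_*\le L$.

In place of the sub-exponential lower tail in [11], we assume a two-sided second moment.

**Assumption A3** $\mathrm E[\{Y-Q(t)\}^2\,|\,X=t]\le L^2$ for all $t$.

For $1\le s\le p$, let $\mathcal P_s$ be the class of conditional laws satisfying A1-A3. The risk given the design is

$$r(T,P)=\mathrm E_P\big[\,|T(\boldsymbol Y)-\nu S|\ \big|\ X_1,\ldots,X_n\big].$$

The lower bounds use only normal scale models with one covariate. Let $\mathcal U$ consist of the functions $u(t)=v(t_j)$ with $j\in[p]$, $\|v\|_\infty\le5$ and $|v|_*\le20$. The *test law* $P_u$ is

$$Y\,|\,X=t\ \sim\ N(0,\sigma_u^2(t)),\qquad\sigma_u=1-u/10 .$$

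Let $z_\tau$ and $-c_\tau<0$ be the quantile and the ES of $N(0,1)$. Under $P_u$ we have $Q=z_\tau\sigma_u$ and $S=-c_\tau\sigma_u$. We assume $L\ge2(1+|z_\tau|+c_\tau)$, so that every test law belongs to $\mathcal P_1$. The test laws also satisfy the density and tail assumptions of [11].

We measure how far an estimator penalizes diversification by

$$\Delta(T)=\sup\ \mathrm E\Big[\Big\{\sum_l\alpha_lT(\boldsymbol Y^l)-T\Big(\sum_l\alpha_l\boldsymbol Y^l\Big)\Big\}_+\ \Big|\ X_1,\ldots,X_n\Big].$$

The supremum is over finite probability vectors $\alpha$ and conditionally jointly normal responses $Y^l$, each of which has a test law. Every position in the portfolio thus satisfies (2) exactly. If $T$ is concave, then $\Delta(T)=0$.

**Theorem 1.** *For every design, every scenario and every estimator $T$,*

$$2\sup_{u\in\mathcal U}r(T,P_u)+\Delta(T)\ \ge\ \frac{c_\tau}{12}\,\omega_1(\nu).$$

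Put $a_n=\sqrt{\log(2np)}$.

**Theorem 2.** *The following hold for every design.*

*(1) If $\nu=\delta_x$ and $\ell$ attains $\omega_1(\nu)$, then $\sup_{P\in\mathcal P_p}r(T_{\ell,\infty},P)\le C\omega_1(\nu)$.*

*(2) If $\nu$ is arbitrary, $\ell$ attains $\omega_{a_n}(\nu)$ and $\lambda=2a_n\|\ell\|$, then $\sup_{P\in\mathcal P_p}r(T_{\ell,\lambda},P)\le C\omega_{a_n}(\nu)$.*

Hence, for all $n$, $p$, $s$, $x$ and all designs,

$$\inf_{T\text{ concave}}\ \sup_{P\in\mathcal P_s}r(T,P)\ \asymp\ \inf_{T\text{ coherent}}\ \sup_{P\in\mathcal P_s}r(T,P)\ \asymp\ \omega_1(\delta_x).$$

This covers dependent covariates and boundary points. For a general scenario the bounds differ by a factor of at most $Ca_n$. Theorem 1 also shows that an estimator with risk much smaller than $\omega_1$ must violate concavity by an amount at least of order $\omega_1$, far more than its own error.

To evaluate these quantities we take the design of the first simulation in [11].

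**Assumption A4** $X_0,X_1,\ldots,X_n$ are independent and uniform on $[0,1]^p$. The evaluation point $X_0$ is independent of the data.

Let $\nu_k$ fix the first $k$ coordinates at those of $X_0$ and leave the others uniform. With centered components, $\nu_kS=\mu_2+\sum_{j\le k}h_j(X_{0j})$. In Theorems 3-4, $\inf_T$ may be taken over either concave or coherent estimators.

**Theorem 3.** *Suppose Assumption A4 holds and $1\le s\le p$.*

*(1) For all $n$ and $p$,*

$$\inf_T\ \sup_{P\in\mathcal P_s}\mathrm E_P|T-S(X_0)|\ \asymp\ n^{-2/(p+4)}.$$

*The lower bound already holds over a fixed list of $4p+3$ test laws whose scale functions are polynomials of degree at most two.*

*(2) If $n^2\le p\le e^n$ and $1\le k\le p/2$, then for the scenario $\nu_k$,*

$$\inf_T\ \mathrm E\sup_{P\in\mathcal P_s}r(T,P)\ \asymp\ \Big(\frac{\log p}{n}\Big)^{2/(k+4)}.$$

In part (2) the worst case is taken given the design and the scenario. The last sentence of part (1) shows that extra smoothness does not help.

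We next consider the subclass $\mathcal P_s^{\rm lin}$ in which all $g_j$ and $h_j$ are linear, as in [21]. Define

$$\Lambda(\theta)=\log\int_0^1e^{\theta t}dt,\qquad\Lambda^*(x)=\sup_\theta\{\theta x-\Lambda(\theta)\},\qquad\kappa=\int_0^1\Lambda^*(x)\,dx .$$

The number $e^\kappa=2.139\ldots$ is the threshold found in [8] for the convex hull of uniform points to fill the cube.

**Theorem 4.** *Suppose Assumption A4 holds, $p\to\infty$ and $1\le s\le p$. Then*

$$\inf_T\sup_{P\in\mathcal P^{\rm lin}_s}\mathrm E_P|T-S(X_0)|$$

*tends to zero if $\liminf p^{-1}\log n>\kappa$, and is bounded away from zero if $\limsup p^{-1}\log n<\kappa$.*

One may hope to avoid these bounds by tolerating violations that are small or rare. The last theorem describes what this weaker requirement amounts to.

Let $n\to\infty$ with any $p=p_n$. Fix $k$, and let $J=J_n$ be a $k$-tuple of distinct indices. A *response* is $Y=\psi(X_J,U)$, where $\psi$ does not depend on $n$ and $U$ consists of finitely many auxiliary variables independent of $X$. We use two vector spaces of responses.

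- $\mathcal G$ consists of the responses $\beta(X_J)^TN$, where $N$ is a standard normal vector and $\beta$ is bounded and almost everywhere continuous.
- $\mathcal B$ consists of the responses with $\psi$ bounded and $\lim_{t\to z}\sup_u|\psi(t,u)-\psi(z,u)|=0$ for almost every $z$.

Let $T_n[Y]$ be the fitted value at $X_0$ from $n$ observations of $(X,Y)$. We call $T_n$ *consistent at $Y$* if $T_n[Y]=S_Y(X_0)+o_p(1)$. We call it *asymptotically superadditive* on a space if every pair in that space satisfies

$$T_n[Y+Y']\ge T_n[Y]+T_n[Y']-o_p(1).$$

**Theorem 5.** *Suppose Assumption A4 holds, and let $\mathcal C$ be $\mathcal G$ or $\mathcal B$. Let $T_n$ be consistent at every $Y\in\mathcal C$ whose law belongs to $\mathcal P_1$ for some $L$. Then $T_n$ is asymptotically superadditive on $\mathcal C$ if and only if it is consistent at every $Y\in\mathcal C$.*

**Corollary 1.** *Let $T_n$ satisfy the hypotheses of Theorem 5 for $\mathcal G$ and be asymptotically superadditive on $\mathcal G$.*

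*(1) If $k\ge2$, the fitted function cannot always be additive.*

*(2) Suppose these properties hold with $p=n$ for every $k$ and every sequence $J_n$, and that $T_n$ takes $O(n^c)$ operations. Then, for every fixed $k$, any Boolean function of $k$ unknown coordinates out of $p$ can be predicted with error probability $o(1)$ from uniform random examples. The cost is $O(p^c+p^2)$ real-number operations and random draws.*

Part (1) applies to the group Lasso and group SCAD fits of [11], and to any other additive fit. Whenever such a fit is consistent in the model, it violates (1) for some normal pair, by a margin and with a probability that do not tend to zero. The task in part (2) is the junta problem. The algorithms in [16] and [19] take time $p^{\Omega(k)}$, and we know of none whose exponent is free of $k$.

**Remark 1.** *The lower bounds use only the fact that the target equals $-c\sigma$ at $N(0,\sigma^2)$ for some $c>0$. They therefore also hold for concave estimators of quantiles and expectiles below level $1/2$. The same is true of the interquantile expectations in Remark 1 of [11] when the two levels sum to less than one.*

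## 4 Numerical illustration

A population-level calculation shows the size of the violation in a simple case. Take two independent fair binary covariates and $\tau=0.05$. Let $Y\sim N(0,1)$ be independent of them. Let $Y'=-Y$ in cell $(1,1)$ and $Y'=Y$ elsewhere. Each position alone is standard normal and independent of the covariates, so its fitted ES is $-c_\tau\approx-2.06$ everywhere.

Now apply the unpenalized two-step method to $Y+Y'$. The additive quantile fit is $4z$ in cell $(0,0)$, $2z$ in cells $(0,1)$ and $(1,0)$, and $0$ in cell $(1,1)$. The first-order condition is $\Phi(z)+\Phi(2z)=2\tau$, where $\Phi$ is the standard normal distribution function, so $z\approx-1.307$. Least squares projection of the pseudo-response divided by $\tau$ gives Table 1.

Table 1: True and fitted ES for the merged position.

| Cell | $(0,0)$ | $(0,1)$, $(1,0)$ | $(1,1)$ |
|---|---|---|---|
| True ES of $Y+Y'$ | $-4.1$ | $-4.1$ | $0$ |
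| Sum of the two separate fits | $-4.1$ | $-4.1$ | $-4.1$ |
| Two-step fit for $Y+Y'$ | $-6.2$ | $-3.5$ | $-0.9$ |

A perfect hedge in one cell raises the fitted capital requirement in the opposite cell by about one half.

## 5 Proofs

We state each lemma where it is first needed. The first one drives all the minimax lower bounds.

**Lemma 1.** *Let $\varphi=\sum_l\alpha_lu_l$ be a finite convex combination of elements of $\mathcal U$. Suppose that $\nu\varphi=\epsilon>0$ and $\sum_i\varphi(X_i)_+^2\le1$. Then every estimator satisfies*

$$r(T,P_0)+\sum_l\alpha_l\,r(T,P_{u_l})+\Delta(T)\ge c_\tau\epsilon/12 .$$

**Proof of Theorem 1.** Let $\mathcal F$ be the convex hull of the functions $t\mapsto h(t_j)-\int h(t_j)\,\nu(dt)$ with $j\in[p]$ and $|h|_*\le1$. Then $b(\ell)=\sup_{f\in\mathcal F}\sum_i\ell_if(X_i)$.

The expression $\|\ell\|+\sum_i\ell_if(X_i)$ is affine in $f$, and it is convex and continuous in $\ell$ on the compact simplex. By the minimax theorem, for each $0<\epsilon<\omega_1(\nu)$ there is an $f\in\mathcal F$ for which it is at least $\epsilon$ for all $\ell$. With $\varphi=\epsilon-f$, this reads

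$$\sum_i\ell_i\varphi(X_i)\le\|\ell\|\quad\text{for every probability vector }\ell .$$

Put $v_i=\varphi(X_i)_+$. If $v\ne0$, take $\ell$ proportional to $v$ to get $\|v\|^2\le\|v\|$. Thus $\|v\|\le1$.

Since $\epsilon<2$ and the generators of $\mathcal F$ are bounded by 1, $\varphi$ is a convex combination of elements of $\mathcal U$. Also $\nu\varphi=\epsilon$. Apply Lemma 1 and let $\epsilon\uparrow\omega_1(\nu)$. □

**Lemma 2.** *Let $P\in\mathcal P_p$ and $x\in[0,1]^p$. Let $\ell$ be a probability vector that does not depend on the responses, and put $\bar S=\sum_i\ell_iS(X_i)$. Given the design,*

$$\mathrm E|T_{\ell,\infty}-\bar S|\le C\Big\{\|\ell\|+\max_j\sum_i\ell_i(X_{ij}-x_j)^2\Big\},\qquad\mathrm E|T_{\ell,2a_n\|\ell\|}-\bar S|\le Ca_n\|\ell\| .$$

**Proof of Theorem 2.** Assumption A2 gives $|\bar S-\nu S|\le Lb(\ell)$. Combine this with Lemma 2, using (4) for part (1). □

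The next lemma moves the supremum over laws outside the expectation over the design.

**Lemma 3.** *Let $T$ be a concave estimator of $S(X_0)$ and let $\epsilon>0$. Suppose that, with probability at least $1/2$, there is a polynomial*

$$\varphi(t)=\beta_0+\sum_j(\beta_{j1}t_j+\beta_{j2}t_j^2),\qquad|\beta_0|\le2,\quad|\beta_{j1}|\le2/p,\quad|\beta_{j2}|\le1/p,$$

*with $\varphi(X_0)=\epsilon$ and $\sum_{i\ge1}\varphi(X_i)_+^2\le1$. Then $\mathrm E_{P_u}|T-S(X_0)|\ge c_\tau\epsilon/192$ for some $u\in\{0,\pm5,\pm5t_j,\pm5t_j^2:j\in[p]\}$. If the polynomials are affine, then $u$ can be taken affine.*

**Lemma 4.** *Suppose Assumption A4 holds, $1\le k\le p$ and $1\le a^2\le2n$. If $k=p$ or $a^2\ge\log(2p)$, then $\mathrm E\,\omega_a(\nu_k)\le C(a^2/n)^{2/(k+4)}$.*

**Proof of Theorem 3.** The upper bounds follow from Theorem 2 and Lemma 4. In part (2) we use $\log(2p)\le a_n^2\le2\log p\le2n$.

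For the lower bounds, let $0<\gamma\le1$ and define

$$\epsilon=\frac{\gamma}{18},\qquad\varphi(t)=\epsilon-\frac1k\sum_{j\le k}(t_j-X_{0j})^2,\qquad v_i=\varphi(X_i)_+ .$$

A ball of radius $\sqrt{k\epsilon}$ in $\mathbb R^k$ has volume at most $(2\pi e\epsilon)^{k/2}\le\gamma^{k/2}$. Hence

$$\mathrm E\|v\|^2\le n\gamma^{(k+4)/2}/324.\tag{6}$$

For part (1), take $k=p$ and $\gamma=n^{-2/(p+4)}$. By (6), $\|v\|\le1$ with probability at least $1/2$, and Lemma 3 applies.

For part (2), take $\gamma=(\log p/n)^{2/(k+4)}$. By (6), $\|v\|^2\le(\log p)/12$ with probability at least $1/2$. Condition on $X_0$ and the first $k$ columns of the design, and suppose that this event occurs.

We approximate $v$ by a combination of the remaining columns. Results of this type for random polytopes appear in [15], but a direct argument suffices here. For $j>k$ let

$$\xi_j=(2X_{ij}-1)_{i\le n},\qquad D_j=\prod_i(1+3v_i\xi_{ij})\ge0 .$$

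The $\xi_{ij}$ are independent with mean 0 and variance $1/3$, so

$$\mathrm ED_j=1,\qquad\mathrm E(D_j\xi_j)=v,\qquad\mathrm ED_j^2=\prod_i(1+3v_i^2)\le p^{1/4}.$$

Let $\bar D$ be the average of the $D_j$, and let $\zeta=v-(p-k)^{-1}\sum_{j>k}D_j\xi_j$. Then $\mathrm E\|\zeta\|^2\le np^{1/4}/(p-k)\le2$. For every probability vector $\ell$, (4) and $|\ell^T\xi_j|\le2b(\ell)$ give

$$\epsilon-4b(\ell)\le\ell^Tv\le2\bar D\,b(\ell)+\|\zeta\|\,\|\ell\| .$$

Thus $\omega_1(\nu_k)\ge\epsilon/(4+2\bar D+\|\zeta\|)$. By Jensen's inequality, the conditional expectation of $\omega_1(\nu_k)$ is at least $\epsilon/8$. Therefore $\mathrm E\,\omega_1(\nu_k)\ge\epsilon/16$, and Theorem 1 completes the proof. □

**Proof of Theorem 4.** We use exponential tilting as in [8] and truncated importance weights as in [5]. Write $x=X_0$.

Suppose first that $\log n\le(\kappa-4\eta)p$ for some $\eta\in(0,1)$. Let $\Lambda_M^*(y)=\max_{|\theta|\le M}\{\theta y-\Lambda(\theta)\}$. By monotone convergence we can fix $M\ge1$ with $\int_0^1\Lambda_M^*>\kappa-\eta$. The law of large numbers gives $\sum_j\Lambda^*_M(x_j)\ge(\kappa-2\eta)p$ with probability tending to one.

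Let $\theta_j$ attain $\Lambda_M^*(x_j)$, and put

$$\varphi(t)=\frac{\eta}{M}+\frac1{Mp}\sum_j\theta_j(t_j-x_j).$$

On the preceding event, the exponential Markov inequality yields

$$\mathrm P\{\varphi(X_i)>0\text{ for some }i\in[n]\ |\ x\}\le n\exp\Big\{\eta p-\sum_j\Lambda_M^*(x_j)\Big\}\le e^{-\eta p}.$$

Lemma 3 with $\epsilon=\eta/M$ proves the lower bound.

Suppose next that $\log n\ge(\kappa+3\eta)p$ for some $\eta>0$. Let $\ell$ minimize

$$a_n\|\ell\|+\Big\|\sum_i\ell_iX_i-x\Big\|_\infty,$$

and denote the minimum by $\tilde\omega$. By Lemma 2 and linearity of $S$, the risk of $T_{\ell,2a_n\|\ell\|}$ is at most $C\tilde\omega$. Both $p$ and $a_n^2$ are $O(\log n)$, so $\tilde\omega$ is bounded. It remains to show that $\tilde\omega\to0$ in probability.

We may condition on an $x$ with $\sum_j\Lambda^*(x_j)\le(\kappa+\eta)p$. Fix $\delta\in(0,1/2)$, and let $\bar x_j$ be the point of $[\delta,1-\delta]$ nearest to $x_j$. Choose $\theta_j$ with $\Lambda'(\theta_j)=\bar x_j$. These numbers are bounded in terms of $\delta$.

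Under the density $D(t)=\exp\sum_j\{\theta_jt_j-\Lambda(\theta_j)\}$, the coordinates are independent with means $\bar x_j$. Under the same density, $\log D$ has variance $O(p)$ and mean $\sum_j\Lambda^*(\bar x_j)\le\sum_j\Lambda^*(x_j)$. Hence the set $A=\{D\le e^{(\kappa+2\eta)p}\}$ has $D$-probability $1-O(1/p)$.

Put $d_i=n^{-1}D(X_i)I\{X_i\in A\}$. Then

$$\mathrm E\|d\|^2\le e^{(\kappa+2\eta)p}/n\le n^{-c},\qquad c=\eta/(\kappa+3\eta).$$

The $p+1$ variables $\sum_id_i-1$ and $\sum_id_i(X_{ij}-\bar x_j)$ have means $O(1/p)$, uniformly in $j$, and variances at most $n^{-c}$. Their largest absolute value is thus $o_p(1)$, and so is $a_n\|d\|$. Normalizing $d$ gives $\tilde\omega\le\delta+o_p(1)$, and $\delta$ is arbitrary. □

**Proof of Theorem 5.** Consistency on $\mathcal C$ implies asymptotic superadditivity by (1). For the converse, note that asymptotic superadditivity extends to finite sums by induction. Relabel $J$ as $(1,\ldots,k)$. For $z\in[0,1]^k$ and $\eta,M>0$, put

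$$A_j(t)=\eta/k+M(t_j-z_j)^2,\qquad A=\sum_{j\le k}A_j .$$

In inequalities involving $T_n$, functions are evaluated at $X_0$.

We use the following covering argument. Let $K$ be a constant. Suppose that for each $\eta$ and almost every $z$ there is an $M$ such that random variables $W_n$ satisfy $W_n\le KA+o_p(1)$. The open sets $\{A<2\eta\}$ cover almost all of $[0,1]^k$, so finitely many of them cover a set of measure at least $1-\eta$. Thus $\limsup\mathrm P(W_n>3K\eta)\le\eta$ for every $\eta$, which means $W_n\le o_p(1)$.

*The case $\mathcal C=\mathcal G$.* Consistency depends only on the conditional law, so we may take $Y=\sigma N_1$ with $\sigma=\|\beta\|$. Let $z$ be a continuity point of $\sigma$. For large $M$ we have $|\sigma-\sigma(z)|\le A$ everywhere.

Put $\sigma_j=\sigma(z)/k+A_j$ and $\rho=\sigma/\sum_j\sigma_j\in[0,1]$. Then

$$Y=\sum_{j\le k}\sum_\pm\frac{\sigma_j}{2}\Big(\rho N_1\pm\sqrt{1-\rho^2}\,N_2\Big).$$

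Each summand lies in $\mathcal G$. Its conditional law is $N(0,\sigma_j^2/4)$, which belongs to $\mathcal P_1$ for some $L$. Therefore

$$T_n[Y]\ge-c_\tau\{\sigma(z)+A\}-o_p(1)\ge S_Y-2c_\tau A-o_p(1).$$

The covering argument gives $T_n[Y]\ge S_Y-o_p(1)$ for every $Y\in\mathcal G$. For the reverse bound, take a constant $\bar\sigma>\sup\sigma$. Then

$$T_n[Y]\le T_n[\bar\sigma N_1]-T_n[(\bar\sigma-\sigma)N_1]+o_p(1)\le-c_\tau\sigma+o_p(1).$$

*The case $\mathcal C=\mathcal B$.* Fix an integer $m$ with $1-1/m>\tau$. We first show that

$$V\in\mathcal B,\quad|V|\le A\quad\Longrightarrow\quad T_n[V]\ge-2mA-o_p(1).\tag{7}$$

Take new independent variables $G$, uniform on $[m]$, and $U'$, uniform on $[1,2]$. For $j\le k$ and $l\in[m]$, define

$$V_{jl}=\begin{cases}-A_jU',&G\ne l,\\ VA_j/A+(m-1)A_jU',&G=l.\end{cases}$$

These responses lie in $\mathcal B$, sum to $V$, and have bounded conditional densities. The second branch is nonnegative. The first is negative and has probability greater than $\tau$. So the quantile and the ES of $V_{jl}$ are constant multiples of $A_j$, and the ES is at least $-2A_j$. In particular, the law of $V_{jl}$ belongs to $\mathcal P_1$ for some $L$, and (7) follows.

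Now let $Y=\psi(X_J,U)\in\mathcal B$, and let $z$ be a point where the defining continuity holds. Put $Y'=\psi(z,U)+\eta U''/2$, with a new variable $U''$ uniform on $[0,1]$. This response is independent of $X$ and has a bounded density, so $T_n$ is consistent at $Y'$.

For large $M$ we have $|Y-Y'|\le A$, and hence $|S_Y-S_{Y'}|\le A$. Apply (7) to $Y-Y'$ and to $Y'-Y$. Asymptotic superadditivity then gives

$$|T_n[Y]-T_n[Y']|\le2mA+o_p(1).$$

Thus $|T_n[Y]-S_Y|\le(2m+1)A+o_p(1)$, and the covering argument finishes the proof. □

**Proof of Corollary 1.** For part (1), relabel $J$ as above and take $Y=(1+t_1t_2)N_1$ at $X=t$. Draw independent copies $t_1',t_2'$ of the first two coordinates $t_1,t_2$ of $X_0$. This gives four corners of a rectangle, each distributed as $X_0$.

The alternating sum of an additive fit over these corners is zero. That of $S_Y$ is $-c_\tau(t_1-t_1')(t_2-t_2')$, which is almost surely nonzero and has a law free of $n$. So an additive fit is not consistent at $Y$, contrary to Theorem 5.

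For part (2), let $(B_i,f(B_i))$ be the examples, with $B_i\in\{0,1\}^p$ and $f(B_i)\in\{0,1\}$. Set

$$X_{ij}=(B_{ij}+U_{ij})/2,\qquad Y_i=\{1+f(B_i)\}N_i,$$

with independent uniform $U_{ij}$ and standard normal $N_i$. Transform the query point in the same way. This response lies in $\mathcal G$ and has ES equal to $-c_\tau(1+f)$.

By Theorem 5, the rule $I\{T_n<-3c_\tau/2\}$ has error probability $o(1)$. The convergence is uniform, because $J_n$ is arbitrary and there are finitely many functions of $k$ bits. □

## 6 Conclusion

Sparse additive models remove the curse of dimensionality from ES regression, but only for estimators that sometimes penalize diversification. For coherent estimators of the ES at a point, we found the minimax risk for every design. With uniform covariates, the exponent is set by the number of covariates that the scenario fixes, whatever the number of active ones.

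Two questions remain open. For general scenarios and designs, our bounds differ by a factor $\sqrt{\log(2np)}$. Theorem 5 is qualitative, and we have not determined how fast the average violation can vanish for an estimator that attains the additive rate.

## 7 Appendix

**Proof of Lemma 1.** Put

$$\sigma=\sum_l\alpha_l\sigma_{u_l}=1-\varphi/10,\qquad\sigma_*=1-\varphi_+/10,\qquad\rho=\sigma_*/\sigma\in(0,1].$$

With independent standard normal variables $N_i,N_i'$, define

$$Y_i^{l,\pm}=\sigma_{u_l}(X_i)\Big\{\rho(X_i)N_i\pm\sqrt{1-\rho^2(X_i)}\,N_i'\Big\}.$$

The response $Y^{l,\pm}$ has the test law $P_{u_l}$. The portfolio with weights $\alpha_l/2$ is $Y_i^*=\sigma_*(X_i)N_i$.

The weighted average of the targets of these positions is $\theta_1=-c_\tau(1-\epsilon/10)$. The target under $P_0$ is $\theta_0=-c_\tau$. By the definition of $\Delta$,

$$\mathrm E\{\theta_1-T(\boldsymbol Y^*)\}_+\le\sum_l\alpha_l\,r(T,P_{u_l})+\Delta(T),\qquad\mathrm E_{P_0}(T-\theta_0)_+\le r(T,P_0).\tag{8}$$

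Let $d_i=\varphi(X_i)_+/10$, so that $\sum_id_i^2\le1/100$. The Kullback-Leibler divergence of the law of $\boldsymbol Y^*$ from $N(0,I_n)$ is

$$\sum_i\Big\{\frac{(1-d_i)^2-1}{2}-\log(1-d_i)\Big\}\le2\sum_id_i^2\le\frac1{50}.$$

By Pinsker's inequality, the total variation distance is at most $1/10$.

Now integrate the inequality $(\theta_1-T)_++(T-\theta_0)_+\ge\theta_1-\theta_0$ against the minimum of the two densities. The two left-hand sides in (8) then sum to at least $0.9\,c_\tau\epsilon/10\ge c_\tau\epsilon/12$. □

**Proof of Lemma 2.** By translation equivariance we may assume $Q(x)=0$. Write $Q_i=Q(X_i)$ and $S_i=S(X_i)$. Then $|Q_i|\le L$, $\mathrm EY_i^2\le4L^2$ and $|S_i|\le2L/\tau$. Let $T=T_{\ell,\lambda}$, where $\lambda$ is $\infty$ or $2a_n\|\ell\|$.

*Upper deviation.* Put $I_i=I\{Y_i\le Q_i\}$ and $\hat\tau=\sum_i\ell_iI_i$. Let $\mathcal E$ be the event that

$$\Big|\sum_i\ell_i(I_i-\tau)I\{X_{ij}>u\}\Big|\le\lambda/2\quad\text{for all }j\in[p],\ u\in\mathbb R .$$

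At most $np$ distinct nonempty index sets occur here, and $[n]$ is one of them. Hoeffding's inequality gives

$$\mathrm P(\mathcal E^c)\le2np\,e^{-2a_n^2}\le1/n\le\|\ell\|^2.$$

Define $w_i=\tau I_i/\hat\tau$ if $\hat\tau\ge\tau$, and $w_i=1-(1-\tau)(1-I_i)/(1-\hat\tau)$ otherwise. Then $w\in[0,1]^n$ and

$$\sum_i\ell_iw_i=\tau,\qquad\sum_i\ell_i|w_i-I_i|=|\hat\tau-\tau|,\qquad|w_i-I_i|\le C|\hat\tau-\tau| .$$

On $\mathcal E$ we therefore have $w\in\mathbb W$, and

$$\tau(T-\bar S)\le\Big|\sum_i\ell_i(I_iY_i-\tau S_i)\Big|+C|\hat\tau-\tau|\sum_i\ell_i|Y_i| .$$

By independence and the Cauchy-Schwarz inequality, the right side has expectation at most $C\|\ell\|$. On $\mathcal E^c$ we use $T\le\sum_i\ell_iY_i$, which contributes at most $C\,\mathrm P(\mathcal E^c)^{1/2}$. Hence $\mathrm E(T-\bar S)_+\le C\|\ell\|$.

*Lower deviation.* For $w_i\in[0,1]$ and any number $q_i$,

$$w_iY_i\ge Z_i(q_i)+(w_i-\tau)q_i.\tag{9}$$

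When $\lambda$ is finite, take $q_i=Q_i$. The representation

$$Q(t)=Q(0)+\sum_j\int_0^1g_j'(u)I\{t_j>u\}\,du$$

shows that $|\sum_i\ell_i(w_i-\tau)Q_i|\le L\lambda$ for all $w\in\mathbb W$. Thus $\tau T\ge\sum_i\ell_iZ_i(Q_i)-L\lambda$. Since $Z_i(Q_i)$ has mean $\tau S_i$ and variance at most $L^2$, we obtain $\mathrm E(\bar S-T)_+\le Ca_n\|\ell\|$.

When $\lambda=\infty$, take $q_i=0$ in (9), which gives $\tau T\ge\sum_i\ell_iZ_i(0)$. By A1, the derivative of $q\mapsto\mathrm EZ_i(q)$ is $L$-Lipschitz and vanishes at $Q_i$. Hence $\mathrm EZ_i(0)\ge\tau S_i-LQ_i^2/2$. By A2 and the Cauchy-Schwarz inequality,

$$\sum_i\ell_iQ_i^2\le L\sum_j\|g_j'\|_\infty\sum_i\ell_i(X_{ij}-x_j)^2\le L^2\max_j\sum_i\ell_i(X_{ij}-x_j)^2 .$$

The variance of $Z_i(0)$ is at most $4L^2$, and the result follows. □

**Proof of Lemma 3.** The absolute values of the coefficients of $\varphi$ sum to at most 5. So $\varphi$ is a convex combination of the listed functions, with weight at most $1/p$ on each nonconstant one. On the stated event, Lemma 1 gives

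$$2r(T,P_0)+\sum_{u=\pm5}r(T,P_u)+\frac1p\sum_{u\text{ nonconstant}}r(T,P_u)\ge\frac{c_\tau\epsilon}{12}.$$

The coefficients on the left are nonrandom and sum to 8. Taking expectations proves the claim. In the affine case, omit the quadratic functions. □

**Proof of Lemma 4.** Put $\eta=2(a^2/n)^{1/(k+4)}$. Since $\omega_a\le3$, we may assume $\eta\le1/2$.

For $j\le k$, let $\bar x_j$ be the point of $[\eta^2,1-\eta^2]$ nearest to $X_{0j}$, and let $d_j=\min\{\eta,\bar x_j,1-\bar x_j\}$. The box

$$B=\prod_{j\le k}[\bar x_j-d_j,\bar x_j+d_j]\times[0,1]^{p-k}$$

lies in the cube. Its volume $V$ satisfies

$$\mathrm E(1/V)=\{(2\eta)^{-1}+\log(1/\eta)\}^k\le\eta^{-k}.$$

Let $K$ be the number of design points in $B$. If $K\ge1$, give these points equal weights, so that $\|\ell\|=K^{-1/2}$. Given $X_0$ and their indices, they are independent and uniform on $B$.

For $j\le k$, the second entry in (4) is at most $4\eta^2$. The maximum over $j\le k$ of the first entry has expectation at most $\eta^2+\sqrt{k/K}$.

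For $j>k$, integration by parts bounds the $j$-th term of $b(\ell)$ by the Kolmogorov distance between the weighted empirical law and the uniform law. By the Dvoretzky-Kiefer-Wolfowitz inequality and a union bound, the largest of these distances has expectation at most $C\sqrt{\log(2p)/K}$. Such terms occur only when $k<p$, and then $\log(2p)\le a^2$.

Consequently,

$$\mathrm E(\omega_a\,|\,X_0,K)\le C\eta^2+Ca\sqrt{k/(K+1)} .$$

This also holds for $K=0$, because $\omega_a\le3$. Given $X_0$, the count $K$ is binomial, so $\mathrm E\{(K+1)^{-1}\,|\,X_0\}\le1/(nV)$. Jensen's inequality now gives

$$\mathrm E\,\omega_a\le C\eta^2+C\Big(\frac{ka^2}{n\eta^k}\Big)^{1/2}=C\eta^2+C(k2^{-k-4})^{1/2}\eta^2\le C\eta^2 .\qquad\square$$
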